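# Sequential Feasibility Analysis of Platoon Model Predictive Control: A Square-Root Law for the Prediction Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how long the prediction horizon of a platoon controller must be to guarantee sequential feasibility without a terminal constraint. The model has $n$ double-integrator vehicles with individual acceleration limits, common speed limits, a linear safe distance constraint, and an exact or worst-case forecast of the leader. If the two coefficients of the safe distance add up to at least an explicit threshold, a horizon independent of $n$ suffices. Below the threshold, $(1+o(1))\sqrt{2\delta_1\Delta n}$ steps suffice, where $\delta_1\ge1$ is the headway in sampling periods and $\Delta$ is the shortfall from the threshold, rounded up. For identical vehicles this horizon is also asymptotically necessary, including its constant. A horizon shorter by any fixed fraction admits, for large $n$, an initially feasible state from which the controller fails under every cost function.

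## 1. Introduction

Model predictive control (MPC) solves a constrained finite-horizon problem at each step and applies the first input. Continuous operation requires sequential (recursive) feasibility: solvability at one step must imply solvability at the next. The usual guarantee is an invariant terminal set [2], which may discard states that could have been kept safe. Without one, it is possible to certify sublevel sets of the value function [3][4], to test a given controller by Farkas' lemma [5], or to take the horizon beyond the determinedness index of the maximal control invariant set [6]. The last option discards no such state, but in general the index need not be finite.

For platoons of connected and autonomous vehicles (CAVs), sequential feasibility has been obtained from a safe distance that contains a full braking distance [7][8] and from pairwise invariant sets [9]. Zhang and Du [1] use a linear safe distance with a headway coefficient $\delta_1$ and a relative-speed coefficient $\delta_2$. Their proof takes $\delta_2=1/2$ and a headway of about one full braking time, which they note may not be the best practical choice. They also bound the horizon needed for a terminal constraint by a sum over the vehicles, and remark that applications may omit this constraint. This leaves open which horizon is needed with a practical headway and no terminal constraint. Recent work [10] traces the braking demand of one arriving vehicle along a chain at rest, but we know of no result on how the determinedness index of a platoon grows with its size.

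We answer this question for the model of [1] without drag or actuator lag, for all $\delta_1\ge1$ and $\delta_2\ge0$, with an exact or worst-case leader forecast. Let $\tau$ be the sampling period, let $|a_{min}|$ be the weakest braking limit, and put

$$\Delta=\Big\lceil \frac{v_{max}-v_{min}}{\tau|a_{min}|}-\delta_1-\delta_2-\frac12\Big\rceil .$$

- If $\Delta\le0$, an explicit horizon independent of the number $n$ of CAVs suffices (Theorem 1).
- If $\Delta\ge1$, a horizon of $(1+o(1))\sqrt{2\delta_1\Delta n}$ suffices (Theorem 2).
- The second bound is asymptotically exact in the worst case over initial states whenever the weakest brakes occur often enough, for example in a platoon of identical vehicles (Theorem 3).

Section 2 gives the model. Section 3 proves these results and shows that the resulting safety violations can be kept exponentially small in the horizon (Theorem 4). Section 4 concludes.

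## 2. MPC Model

CAVs $i=1,\dots,n$ follow a leader with index $0$. At each step the controller minimizes an arbitrary cost over a horizon of $P\ge1$ steps, subject to

$$x_i(k+1)=x_i(k)+\tau v_i(k)+\tfrac{\tau^2}{2}u_i(k),\qquad v_i(k+1)=v_i(k)+\tau u_i(k),\tag{1}$$

$$a_{min,i}\le u_i(k)\le a_{max,i},\tag{2}$$

$$v_{min}\le v_i(k)\le v_{max},\tag{3}$$

$$x_{i-1}(k)-x_i(k)\ge L_i+\delta_1\tau v_i(k)+\delta_2\tau\big(v_i(k)-v_{i-1}(k)\big).\tag{4}$$

Equations (1)–(4) describe the dynamics, the acceleration limits, the speed limits and the safe distance. A trajectory satisfying them is *admissible*. A state is *feasible* if it satisfies (3), (4) and

$$d_i:=x_{i-1}-x_i-L_i-\delta_1\tau v_{min}\ge0 .\tag{5}$$

For $v_{min}=0$, condition (5) says only that vehicles do not overlap. Lemma 1 shows that it holds automatically after the initial time.

The leader and its forecasts obey (1) and (3). We assume that the forecast speed for a given time never decreases when it is updated or replaced by the measured value. An exact forecast has this property. So does the worst-case forecast, in which the leader brakes fully to $v_{min}$.

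The MPC is *sequentially feasible* if, whenever it is solvable at a feasible initial state, it remains solvable at all later steps, whichever admissible plans it selects.

**Normalization.** From now on $v_i$ denotes $\tau(v_i-v_{min})$ and $u_i$ denotes $\tau^2u_i$. Then $v_i\in[0,V]$, with $V=\tau(v_{max}-v_{min})>0$, and $u_i(k)=v_i(k+1)-v_i(k)\in[-b_i,a_i]$. We fix positive numbers $a,b,\bar b$ with

$$a_i\ge a,\qquad b\le b_i\le\bar b .$$

Set

$$h=\delta_1\ge1,\quad c=\delta_2-\tfrac12,\quad H=h+c\ge\tfrac12,\quad q=\frac{H}{1+H},\quad B=\lceil V/b\rceil,\quad \Delta=\lceil V/b-H\rceil-1 .$$

A *constant* may depend on $V,a,b,\bar b,h,c$ and on stated tolerances. It never depends on $n$, the horizon, the state or the leader. Intervals of times and indices are integer intervals, and $z^+=\max\{z,0\}$.

Define

$$y_i(k)=x_i(k)-k\tau v_{min}+\sum_{j=1}^{i}(L_j+\delta_1\tau v_{min})+\tfrac12v_i(k),$$

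so that $y_i(k)=y_i(k-1)+v_i(k)$. Put

$$s_i=y_{i-1}-y_i,\qquad \bar y_i=y_i+cv_i,\qquad \bar v_i(k)=\bar y_i(k)-\bar y_i(k-1)=v_i(k)+cu_i(k-1).$$

For $k\ge1$, the quantity $\bar y_i(k)=y_i(k-1)+(1+c)v_i(k)$ is strictly increasing in each of $v_i(1),\dots,v_i(k)$. Constraint (4) becomes

$$g_i(k):=\bar y_{i-1}(k)-y_i(k)-Hv_i(k)\ge0,\tag{6}$$

and

$$g_i(k)-g_i(k-1)=\bar v_{i-1}(k)-v_i(k)-Hu_i(k-1).\tag{7}$$

CAV $i$ is *in contact* at time $k$ if $g_i(k)=0$.

## 3. MPC Sequential Feasibility

For a given leader trajectory, let $X_M$ be the set of feasible states that have an admissible $M$-step trajectory. Call $M\ge1$ *critical* if $X_{M-1}\ne X_M$ for some leader trajectory. We bound the critical values from above in Sections 3.1 and 3.2, and construct large ones in Section 3.3.

### 3.1. Prediction horizon independent of the platoon size

The first two lemmas reduce sequential feasibility to the study of critical values. The reduction is the standard one of [6].

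**Lemma 1.** Along an admissible trajectory from a feasible state, $s_i(k)\ge0$ and (5) hold at all times. If $s_i(0)>0$, then $s_i(k)>0$ at all times, and contact at a time $k\ge1$ implies $v_i(k)>0$.

**Proof:** For $k\ge1$ we have

$$(1+c)s_i(k)-cs_i(k-1)=g_i(k)+hv_i(k)\ge0.\tag{8}$$

Let $c>0$. Then $s_i(0)=d_i+\frac12(v_{i-1}-v_i)$ is a convex combination of $d_i\ge0$ and $d_i+\delta_2(v_{i-1}-v_i)=g_i+hv_i\ge0$. Equation (8) propagates both nonnegativity and positivity of $s_i$.

Let $c\le0$. Then $s_i=g_i+Hv_i-cv_{i-1}\ge0$. This is positive if $v_i(k)>0$, while $v_i(k)=0$ gives $s_i(k)\ge s_i(k-1)$. Positivity therefore propagates.

In both cases $d_i(k)=\frac12(s_i(k)+s_i(k-1))\ge0$ for $k\ge1$. Finally, suppose $s_i>0$ and $v_i(k)=0$. For $c\ge0$ we have $g_i(k)=s_i(k)+cv_{i-1}(k)>0$. For $c<0$, Equation (8) gives $g_i(k)>0$. ∎

**Lemma 2.** If $P$ is not critical, the MPC with horizon $P$ is sequentially feasible.

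**Proof:** After the first input of an admissible plan, the state lies in $X_{P-1}=X_P$ for the shifted old forecast. Updating the forecast does not decrease the leader's positions or speeds, so it only relaxes (4) and (5). ∎

The next lemma extracts a chain of contact times from a dual certificate of infeasibility.

**Lemma 3.** Let $M$ be critical. There are a leader trajectory, a state in $X_M$ with all $s_i(0)>0$, and times $t_1,\dots,t_n\in[0,M]$, $t_{n+1}=0$, with $t_{i_0}=M$ for some $i_0$, such that every admissible $M$-step trajectory from this state has the following properties.

(a) If $t_i\ge1$, then $v_i(t_i)>0$ and

$$\omega_{i-1}:=\bar v_{i-1}(t_i)\le v_i(t_i)+Hu_i(t_i-1)=\bar v_i(t_i)+hu_i(t_i-1).\tag{9}$$

(b) If $t_i>t_{i+1}$, then $u_i=-b_i$ on $[t_{i+1},t_i-1]$. Consequently $t_i-t_{i+1}<V/b$ and

$$\omega_{i-1}\le V-b(t_i-t_{i+1}+H).\tag{10}$$

(c) If $t_i<t_{i+1}$, then $u_i\ge0$ on $[t_i,t_{i+1}-1]$ and $v_i(t_{i+1})>0$.

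**Proof:** Take a state in $X_{M-1}\setminus X_M$. Let $\mathcal U$ be the polytope of $M$-step speed profiles satisfying (2) and (3). Then

$$\max_{\mathcal U}\ \min_{i,\ 1\le k\le M}g_i(k)=-\varepsilon<0 .$$

Widen every initial gap by $\varepsilon$. The new state lies in $X_M$, has $s_i(0)>0$, and has max-min value $0$.

By the minimax theorem there is a probability vector $(\mu_i(k))$ such that $\Psi=\sum_{i,k}\mu_i(k)g_i(k)\le0$ on $\mathcal U$. Every admissible trajectory therefore maximizes $\Psi$ on $\mathcal U$ and is in contact wherever $\mu_i(k)>0$. Some element of $\mathcal U$ has $g_i(k)\ge\varepsilon$ for all $i$ and all $k<M$. Hence $\mu_{i_0}(M)>0$ for some $i_0$.

Let $t_i$ be the last time with $\mu_i(t_i)>0$, and let $t_i=0$ if there is none. Part (a) follows from Lemma 1 and from (7), because $g_i(t_i)=0\le g_i(t_i-1)$.

The profile of CAV $i$ enters $\Psi$ through

$$\sum_k\mu_{i+1}(k)\bar y_i(k)-\sum_k\mu_i(k)\big(y_i(k)+Hv_i(k)\big),$$

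where $\mu_{n+1}=0$. Suppose $t_i>t_{i+1}$, and replace the profile after $t_{i+1}$ by $v_i(k+1)=(v_i(k)-b_i)^+$. This strictly increases $\Psi$ unless the two profiles agree up to $t_i$. So they agree, and $v_i(t_i)>0$ gives (b).

If $t_i<t_{i+1}$, the same argument with $v_i(k+1)=\min\{v_i(k)+a_i,V\}$ after $t_i$ gives (c). ∎

We keep this notation through Section 3.2.

**Lemma 4.** If $i\ge i_0$, $t_{i+1}\ge1$ and $\omega_i\le0$, then $c>0$ and $b(M-t_{i+1})\le\omega_i+c\bar b$.

**Proof:** Write $t=t_{i+1}$. Lemma 3 gives $v_i(t)>0$ in all cases. Since

$$\omega_i=(1+c)v_i(t)-cv_i(t-1)=v_i(t)+cu_i(t-1)\le0,$$

we must have $c>0$ and $u_i(t-1)<0$. By (c), $t_i\ge t$. By (b), $u_i(t_i-1)<0$ and

$$\bar v_i(t_i)\le\omega_i-b(t_i-t),$$

where we used $u_i(t-1)\ge-b_i$. Now (9) gives $\omega_{i-1}\le\bar v_i(t_i)\le0$. Repeating the argument down to $i_0$ yields

$$-c\bar b\le\bar v_{i_0}(M)\le\omega_i-b(M-t).\qquad∎$$

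**Theorem 1.** Suppose $\Delta\le0$. For every $n$, the MPC is sequentially feasible whenever

$$P\ge1+\max\{V/b,\ 1+c\bar b/b\}.$$

If also $\delta_2\le1/2$, it is sequentially feasible for every $P\ge1$.

**Proof:** The hypothesis means $V\le(1+H)b$. Let $M$ be critical, and let $J$ be the largest index with $t_J\ge1$. If $J=i_0$, then $M<V/b$ by Lemma 3(b). Otherwise (10) gives $\omega_{J-1}\le-b(t_J-1)\le0$, and Lemma 4 gives $M\le1+c\bar b/b$. Lemma 2 proves the first statement.

If $c\le0$, all $\bar v_i$ are nonnegative. The inputs $u_i=-v_i/(1+H)$ satisfy (2) and (3), and by (7) they make every $g_i$ nondecreasing. Hence no $M$ is critical. ∎

### 3.2. Sufficient prediction horizon below the threshold

Assume $\Delta\ge1$, so that $V>b$, and let $M$ be critical.

By Lemma 3, the times $t_i$ can increase toward the front only through full braking, and full braking lowers $\omega$. By Lemma 4, $\omega$ must stay positive until $t_i$ is close to $M$, so positive accelerations must restore it. We choose a trajectory in which, near time $t$, almost no positive acceleration occurs among the roughly $t/h$ vehicles behind a fully braking vehicle.

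Start from any admissible trajectory for the state in Lemma 3. For $i=1,\dots,n$ in turn, replace the profile of CAV $i$ by one that maximizes $\sum_k\bar y_i(k)$ subject to (2), (3), $g_i\ge0$ and no decrease of any $\bar y_i(k)$. A maximizer exists by compactness, and each replacement preserves admissibility. The resulting trajectory is used throughout this subsection. Forward-most trajectories of a related kind appear in the shooting method of [11].

**Lemma 5.** Let $0\le k_0<k\le M-1$. The following conditions cannot all hold:

- $u_i(k)>-b_i$;
- $u_i(l)<a_i$ for $l=k_0$ and for all $l\in[k+1,M-1]$;
- $v_i(l)<V$ and $g_i(l)>0$ for all $l\in[k_0+1,k]$.

**Proof:** Put $z(l)=(l-k_0)^+$ for $l\le k$. For $l>k$, put $z(l)=qz(l-1)$ if $v_i(l)>0$, and $z(l)=z(l-1)$ otherwise. Add $\varepsilon z$ to $y_i$, with $\varepsilon>0$ small.

The speed increases only on $[k_0+1,k]$, and decreases only where it is positive. The acceleration increases only at $k_0$ and after $k$. It decreases only at $k$ and at later times with $v_i(l)=0$, where $u_i(l)\ge0$.

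The value $g_i(l)$ is unchanged when $l>k$ and $v_i(l)>0$, because $q=H(1-q)$. Wherever it does change it is positive, by hypothesis or by Lemma 1. Thus all constraints of CAV $i$ remain valid.

Finally, $\bar y_i(l)$ strictly increases for $l>k_0$, because $1+c>0$ and $q-c(1-q)=h/(1+H)>0$. This contradicts maximality. ∎

We next compare CAV $i$ with a vehicle that keeps $g_i$ constant. Define $w_i(0)=v_i(0)$, $D_i(0)=g_i(0)$, and

$$w_i(k)=qw_i(k-1)+(1-q)\bar v_{i-1}(k),\qquad D_i(k)=qD_i(k-1)+(1-q)g_i(k)\ge0 .$$

Induction using (7) gives $D_i(k)-D_i(k-1)=w_i(k)-v_i(k)$. Also $D_i(k)+H(D_i(k)-D_i(k-1))=g_i(k)$. Write

$$r_i(k)=w_i(k+1)-w_i(k),\qquad D_i''(k)=D_i(k+1)-2D_i(k)+D_i(k-1).$$

For $1\le k\le M-1$,

$$u_i(k)=r_i(k)-D_i''(k),\qquad D_i''(k)\ge-\frac{D_i(k)}{1+H}-\frac{g_i(k)-D_i(k)}{H}\ge-\frac{g_i(k)}{H}.\tag{11}$$

The transfer function from $v_{i-1}$ to $w_i$ is

$$K(z)=\frac{1+c-cz}{1+H-Hz}=\sum_{l\ge0}K_lz^l,\qquad K_0=\frac{1+c}{1+H},\qquad K_l=\frac{h\,q^{l-1}}{(1+H)^2}\quad(l\ge1).\tag{12}$$

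Thus $(K_l)$ is a strictly positive probability distribution with mean $h$, and $\sum_{l>W}K_l\le q^W$. Let $Z_m$ denote a sum of $m$ independent variables with this distribution.

In this subsection, extend speeds as constants to negative times. Then $w_i(k)=(K*v_{i-1})(k)+q^k(v_i(0)-v_{i-1}(0))$, and hence

$$|w_i-v_i|\le2V,\qquad |r_i(k)-(K*u_{i-1})(k)|\le Vq^k .\tag{13}$$

**Lemma 6.** For each $\varepsilon\in(0,V]$ there are constants $\chi\in(0,\varepsilon/8]$ and $W$ with the following property. Let $\alpha\ge\varepsilon$, $\sigma\in\{1,-1\}$ and $W\le k\le M-1$. If $\sigma u_{i-1}\le\alpha$ on $[k-W,k]$, then $\sigma r_i(k)\le\alpha-2\chi$.

**Proof:** Take $p=\lceil2V/\varepsilon\rceil$, $\chi=\frac\varepsilon8\min_{l<p}K_l$, and an integer $W\ge p$ with $Vq^W\le\chi$. The sum of $p$ consecutive accelerations has absolute value at most $V$. Therefore $\sigma u_{i-1}(k-l)\le\varepsilon/2\le\alpha-\varepsilon/2$ for some $0\le l<p$. Since $|u_{i-1}|\le V$, Equation (13) gives $\sigma r_i(k)\le\alpha-4\chi+2Vq^W$. ∎

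**Lemma 7.** For each $\varepsilon\in(0,V]$ there is a constant $T$ such that $u_i(k)\le\varepsilon$ whenever $i\ge T$ and $T\le k\le M-1$.

**Proof:** Take $\chi,W$ from Lemma 6 and put $A=\lceil V/a\rceil+1$. Suppose $u_{i-1}(k)\le\alpha$ for all $k\ge T'\ge0$, where $\alpha\ge\varepsilon$. We claim that

$$u_i(k)\le\alpha-2\chi\qquad\text{for all }k\ge T'+W+A .$$

Otherwise let $k$ be the last time at which this fails. Then $a_i>\alpha-2\chi>0$, so $u_i(l)<a_i$ for $l>k$. Let $k_0$ be the last time before $k$ with $u_i(k_0)<a_i$. It exists and satisfies $k_0\ge k-A$, because full acceleration lasts at most $V/a$ steps.

For $l\in[k_0+1,k]$, Lemma 6 gives $u_i(l)>\alpha-2\chi\ge r_i(l)$. Hence $g_i(l)>0$ by (11), and $v_i(l)<V$ because $u_i(l)>0$. This contradicts Lemma 5 and proves the claim.

Start from the bound $\alpha=V$ and apply the claim to $\lceil V/\chi\rceil$ successive vehicles, each time replacing $\alpha$ by $\max\{\alpha-2\chi,\varepsilon\}$. ∎

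We now fix several constants, in the following order.

1. Take $\chi,W$ from Lemma 6 with $\varepsilon=b/2$.
2. Put $C_0=V[1+2H+B(1+H+|c|)]$, $W'=\lceil4C_0/\chi\rceil$ and $\kappa=\lceil c\rceil\ge0$.
3. Choose $0<\varepsilon_1<\min\{a,V\}$ with $\kappa^2\varepsilon_1\le\min\{V,H\chi/(2W')\}$.
4. By Lemma 7, choose an integer $T_0\ge2$ such that $u_i(k)\le\varepsilon_1$ for $i,k\ge T_0-1$.

For $i\ge T_0$ and $T_0\le k\le M-1$, Lemma 5 with $k_0=k-1$ shows that

$$g_i(k)=0\quad\text{or}\quad v_i(k)=V\quad\text{or}\quad u_i(k)=-b_i .\tag{14}$$

In particular, within an interval without contact, a CAV whose speed is below $V$ brakes fully for the rest of the interval. Full braking lasts at most $B$ steps. Also, positive acceleration occurs only at contacts, so (11) and (13) give, in the same range,

$$u_i^+(k)\le(K*u_{i-1}^+)(k)+Vq^k .\tag{15}$$

**Lemma 8.** There is a constant $R$ with the following property. If $i\ge T_0+R$, $T_0+R\le k\le M-R$ and $u_i(k)=-b_i$, then some $j\in[i-R,i]$ has $v_j=V$ on $[T_0,k-R-B]$.

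**Proof:** Let $f_i$ be the first contact time of CAV $i$ in $[T_0,M-1]$, or $\infty$ if there is none.

*Step 1.* We show that, for $i\ge T_0$ and $f_i\le k\le M-1$,

$$u_i(k)=-b_i\quad\text{or}\quad g_i(k)\le\kappa^2\varepsilon_1 .\tag{16}$$

By (14), it suffices to consider $g_i(k)>0$ and $v_i(k)=V$. Let $k_1$ be the last contact before $k$. Then $v_i=V$ on $[k_1+1,k]$. With $\zeta=V-v_{i-1}\ge0$, Equation (7) gives

$$g_i(k)\le\sum_{l=k_1+1}^{k}\big(\bar v_{i-1}(l)-V\big)=c\big(\zeta(k_1)-\zeta(k)\big)-\sum_{l=k_1+1}^{k}\zeta(l).$$

For $c\le0$ this is nonpositive, since $\bar v_{i-1}\le V$. For $c>0$, use $\zeta(l)\ge\zeta(k_1)-(l-k_1)\varepsilon_1$. If $k-k_1\le\kappa$, the right side is at most $c\kappa\varepsilon_1$. Otherwise it is at most $c\zeta(k_1)-\kappa(\zeta(k_1)-\kappa\varepsilon_1)\le\kappa^2\varepsilon_1$. This proves (16).

By (7), $g_i$ changes by at most $(1+H+|c|)V$ per step. Since full braking lasts at most $B$ steps, (16), (13) and the identity $D_i=g_i-H(w_i-v_i)$ give $0\le D_i\le C_0$ on $[f_i,M-1]$.

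*Step 2.* Let $i\ge T_0$, $\alpha\ge b/2$, $W+W'\le k\le M-1-W'$ and $f_i\le k-W'$. Suppose $-u_{i-1}\le\alpha$ on $[k-W-W',k+W']$. We claim that $-u_i(k)\le\alpha-\chi$.

We may assume $b_i>\alpha-\chi$. For $|l-k|<W'$, Lemma 6 gives $-r_i(l)\le\alpha-2\chi$. If $u_i(l)=-b_i$, then $D_i''(l)=r_i(l)+b_i>0$. Otherwise (11) and (16) give $D_i''(l)\ge-\chi/(2W')$. Therefore

$$\begin{aligned}2C_0&\ge D_i(k+W')-2D_i(k)+D_i(k-W')\\&=\sum_{|p|<W'}(W'-|p|)D_i''(k+p)\ \ge\ W'D_i''(k)-\tfrac12W'\chi .\end{aligned}$$

Thus $D_i''(k)\le\chi$, and the claim follows from (11).

*Step 3.* Put $m=\lceil V/\chi\rceil$ and $R=m(W+W')+1$, and take $i,k$ as in the statement. Suppose $f_j\le k-R$ for all $j\in[i-R,i]$. Step 2 shows by induction on $e=0,\dots,m$ that

$$-u_{i-m+e}(l)\le\max\{V-e\chi,\ b/2\}\qquad\text{for }|l-k|\le(m-e)(W+W').$$

The case $e=m$ contradicts $u_i(k)=-b_i$. Hence some $j\in[i-R,i]$ has no contact in $[T_0,k-R]$. By (14), its speed is $V$ on $[T_0,k-R-B]$. ∎

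For a time $t$, write $U_i=\max\{u_i^+(k):k\in[t-\Delta-1,t-1]\}$.

**Lemma 9.** For $\eta\in(0,1)$ and $\varepsilon>0$ there is a constant $T$ with the following property. If $I\ge T$, $T\le t\le M-T$ and $u_I(t-1)=-b_I$, then the sum of $U_i$ over the CAVs with $I\le i\le I+(1-\eta)t/h$ is at most $\varepsilon$.

**Proof:** By Lemma 8, some $j\in[I-R,I]$ has $u_j=0$ on $[T_0,t-C]$, where $C=R+B+2$. Put $T'=\lceil\eta t/4\rceil$, which is at least $T_0$ for large $T$. Induction on $m$ using (15) gives, for all $k\le M-1$,

$$u_{j+m}^+(k)\le V\Pr\{k-Z_m\notin[T',t-C]\}+mVq^{T'} .$$

For $k<T'$ this bound is trivial, so (15) is needed only for $k\ge T'$. Consequently

$$U_{j+m}\le V\Pr\{Z_m<C\}+V\Pr\{Z_m>t-\Delta-1-T'\}+mVq^{T'} .\tag{17}$$

For large $t$, all relevant $m$ satisfy $m\le(1-\eta/2)t/h$. Since $Z_m$ has mean $mh$ and its summands have geometric tails, Chernoff's bound makes the last two terms of (17) exponentially small in $t$, uniformly in $m$. Their sum over these $m$ tends to zero.

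The series $\sum_m\Pr\{Z_m<C\}$ converges. Choose $m_0$ so that its tail beyond $m_0$ is at most $\varepsilon/(3V)$. By Lemma 7, the terms $U_{j+m}$ with $m\le m_0$ add up to at most $\varepsilon/3$ once $T$ is large. ∎

For $1\le t\le M$, let $I(t)\ge i_0$ be the largest index $i$ with $t_i\ge t$.

**Lemma 10.** For each $\eta\in(0,1)$ there is an integer constant $T>\Delta$ such that

$$I(t-\Delta)-I(t)\ge(1-\eta)t/h$$

whenever $T\le t\le M-T$ and $I(t)\ge T$.

**Proof:** Put $I=I(t)$, and let $J\ge I$ be the first index with $t_{J+1}\le t-\Delta-1$. Then $J\le I(t-\Delta)$, and $t_i\in[t-\Delta,t-1]$ for $I<i\le J$.

Suppose $J-I<(1-\eta)t/h$, and put $\Lambda=H+|c|$. Lemma 3(b) gives $u_I(t-1)=-b_I$. For large $T$, Lemma 9 therefore gives $\Lambda\sum_{i=I}^JU_i\le b/2$.

For $I\le i<J$, we apply (9) in three cases.

- If $t_i=t_{i+1}$, then $\omega_{i-1}\le\omega_i+hU_i\le\omega_i+\Lambda U_i$.
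- If $t_i<t_{i+1}$, Lemma 3(c) gives $v_i(t_i)\le v_i(t_{i+1})\le\omega_i+|c|U_i$. Again $\omega_{i-1}\le\omega_i+\Lambda U_i$.
- If $t_i>t_{i+1}$, we have $v_i(t_{i+1})\le\omega_i+c^+b_i+|c|U_i$. Since $H-c^+\ge1/2$, Lemma 3(b) gives $\omega_{i-1}\le\omega_i-b(t_i-t_{i+1})-b/2+\Lambda U_i$.

Add these inequalities to (10) for the index $J$. If $J>I$, the third case occurs at $i=I$, and its term $-b/2$ absorbs $\Lambda\sum U_i$. If $J=I$, there is nothing to absorb. In either case,

$$\omega_{I-1}\le V-b(t_I-t_{J+1}+H)\le V-b(\Delta+1+H)\le0 .$$

Take $T\ge B+c^+\bar b/b$. Lemma 3(b) gives $t_I<t+B\le M$, so $I>i_0$. Lemma 4 with $i=I-1$ now yields $M<t+B+c^+\bar b/b\le t+T$, a contradiction. ∎

**Theorem 2.** Suppose $\Delta\ge1$. For every $\varepsilon>0$ there is a constant $n_0$ such that, for $n\ge n_0$, the MPC is sequentially feasible whenever

$$P\ge(1+\varepsilon)\sqrt{2\delta_1\Delta\,n}.$$

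**Proof:** Let $M$ be critical, and take $\eta$ and $T$ as in Lemma 10. Lemma 3(b) gives $t_{i+1}\ge t_i-B$ for every $i$. Hence $I(t)\ge T$ for $1\le t\le M-TB$.

Sum Lemma 10 over the multiples $t$ of $\Delta$ in $[T,M-TB]$. The left sides telescope, so

$$n\ge(1-\eta)\frac{M^2}{2h\Delta}-C_\eta(M+1)$$

for a constant $C_\eta$. Taking $\eta$ small and then $n$ large gives $M<(1+\varepsilon)\sqrt{2h\Delta n}$. Lemma 2 completes the proof. ∎

### 3.3. Necessary prediction horizon below the threshold

The construction is a relay. A fast vehicle brakes as hard as it can and just touches the safe distance behind a queue that is starting to move. This forces the head of the queue to stay at full speed until that moment. The head then brakes and touches the next queue $\Delta$ steps later. A queue whose tail is still slow at time $t$ needs about $t/h$ vehicles, so reaching time $M$ uses about $M^2/(2h\Delta)$ vehicles.

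**Theorem 3.** Suppose $\Delta\ge1$. Suppose also that every $\ell_n$ consecutive CAVs include one with $b_i=b$, where $\ell_n=o(\sqrt n)$. For every $\varepsilon\in(0,1)$ and all sufficiently large $n$, there is a feasible state with the following property. For every horizon

$$P\le(1-\varepsilon)\sqrt{2\delta_1\Delta\,n},$$

the MPC is initially solvable but later becomes unsolvable, whatever its cost function and whatever the leader does.

**Proof:** Put $\gamma=V-(\Delta+H)b\in(0,b]$ and $\theta_\nu=\nu\Delta$.

*Step 1: a nominal trajectory.* Divide the CAVs, from front to rear, into blocks $\nu=Q,Q-1,\dots,0$. Block $\nu$ has a head $j_\nu$ and $m_\nu$ followers. We take $j_Q=1$ and require $b_{j_\nu}=b$ for $\nu<Q$. On all integer times, define

$$\varphi_\nu(k)=\begin{cases}(V+ak)^+,&k\le0,\\ V,&0\le k\le\theta_\nu,\\ \big(V-b(k-\theta_\nu)\big)^+,&k\ge\theta_\nu,\end{cases}\qquad v_{j_\nu+m}(k)=\mathbb E\,\varphi_\nu(k-Z_m).$$

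Here $0\le m\le m_\nu$, and the negative times serve only to define the initial state. All speeds lie in $[0,V]$ and all accelerations lie in $[-b,a]$.

Place each follower in contact at time $0$. By (7) and (12), it is in contact at all times. In the distant past the block is at rest with $d_i=0$, so Lemma 1 gives (5) for the followers at time $0$.

For $\nu\ge1$, choose $m_\nu$ so that the last vehicle $e=j_\nu+m_\nu$ of the block satisfies

$$\bar v_e(k)\ge0\quad(k\ge1),\qquad \bar v_e(k)<\gamma\quad(1\le k\le\theta_\nu).\tag{18}$$

We check that any $m_\nu\ge\theta_\nu/h+C_1\sqrt\nu$ will do, for a suitable constant $C_1$. The second inequality follows from Chebyshev's inequality, because for $k\le\theta_\nu$,

$$\bar v_e(k)\le(1+|c|)V\Pr\{Z_{m_\nu}<\theta_\nu+V/a\}.$$

The first inequality is automatic for $c\le0$. For $c>0$, write $K=\lambda+(1-\lambda)G$, where $\lambda=c/H\in(0,1)$ and $G(z)=1/(1+H-Hz)$. Then

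$$(1+c-cz)K^m=\lambda^m(1+c-cz)+\sum_{p=1}^m\binom mp\lambda^{m-p}(1-\lambda)^pKG^{p-1}.$$

The only negative contribution is $-c\lambda^mz$. For large $m$ it is outweighed by $m\lambda^{m-1}(1-\lambda)K_1z$. Thus $\bar v_e$ is a nonnegative combination of values of $\varphi_\nu$, which proves (18).

The next head $j=j_{\nu-1}$ has $v_j(k)+Hu_j(k-1)\ge\gamma$ for $1\le k\le\theta_\nu$. For $k>\theta_\nu$ this quantity is nonpositive, because $\gamma\le b$. By (7) and (18), $g_j$ strictly decreases up to $\theta_\nu$ and is nondecreasing afterwards. Choose its initial gap so that $g_j(\theta_\nu)=0$.

Place the leader so far ahead that it never constrains this trajectory. The heads satisfy (5), since they start at speed $V$ with $g_j(0)\ge0$. The nominal trajectory is therefore admissible at all nonnegative times.

Now move block $Q$ slightly backward, so that $g_{j_{Q-1}}(\theta_Q)<0$ while its earlier values remain positive. The resulting state lies in $X_{\theta_Q-1}$.

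*Step 2: no trajectory survives to time $\theta_Q$.* Suppose an admissible $\theta_Q$-step trajectory exists. Let $E_i(k)$ be its value of $\bar y_i(k)$ minus the nominal value, with $E_i(k)=0$ for $k\le0$. For a follower, (6) and (12) give

$$E_i=K*(E_{i-1}-g_i)\le K*E_{i-1}.$$

For the head $j_\nu$, the speed limit gives $E_{j_\nu}\le0$ on $[0,\theta_\nu]$. Equality holds at $\theta_\nu$ only if the head keeps speed $V$ throughout that interval. Since $K_0>0$, the last vehicle $e$ of block $\nu$ has $E_e(\theta_\nu)\le0$, with equality only in that same case.

Assume that $j_{\nu-1}$ keeps speed $V$ on $[0,\theta_{\nu-1}]$, which is trivially true for $\nu=1$. Its braking limit is $b$, so it cannot be slower than nominal on $[0,\theta_\nu]$. Therefore

$$0\le g_{j_{\nu-1}}(\theta_\nu)\le g^{\rm nominal}_{j_{\nu-1}}(\theta_\nu)+E_e(\theta_\nu).$$

For $\nu<Q$ the nominal value is zero, which forces $j_\nu$ to keep speed $V$ on $[0,\theta_\nu]$. The induction thus reaches $\nu=Q$, where the right side is negative. This is a contradiction. The argument does not involve the leader.

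*Step 3: the number of vehicles.* Each block needs at most $\ell_n$ extra followers to reach the next eligible head. Hence the construction uses at most

$$\frac{\Delta Q^2}{2h}+O(Q^{3/2}+Q\ell_n)$$

CAVs, and any remaining CAVs can join block $0$. For large $n$ we may take $Q=\lfloor(1-\varepsilon/2)\sqrt{2hn/\Delta}\rfloor$. Then $\theta_Q-1\ge(1-\varepsilon)\sqrt{2h\Delta n}$.

For each $P$ in the statement, the MPC is initially solvable by Step 1. If it stayed solvable, its closed-loop trajectory would contradict Step 2. ∎

### 3.4. Approximate feasibility

The failures above concern exact satisfaction of (4). Their size can be controlled uniformly in $n$.

**Theorem 4.** Let $P\ge B$, with $n$ and $\Delta$ arbitrary. From every state in $X_P$, all CAVs can be brought to $v_{min}$ within $P$ steps and kept there, satisfying (1)–(3) and violating (4) by at most

$$V(H+B/2)\,(1+b/V)^{B-P}.$$

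**Proof:** Let $v$ be an admissible $P$-step profile. Let $v^{(\sigma)}$ agree with $v$ up to time $\sigma$ and give every CAV speed zero afterwards. It may violate (2). It satisfies (6), because Lemma 1 gives $\bar y_{i-1}(k)\ge y_{i-1}(\sigma)\ge y_i(\sigma)$ for $k>\sigma$.

The profile $\hat v_i(k)=(1-k/B)^+v_i(0)$ satisfies (2) and (3). By the same inequality with $\sigma=0$, it has $g_i\ge-V(H+B/2)$.

Put $\varepsilon=(1+b/V)^{B-P}$, and let $\lambda(k)=1-\varepsilon(1+b/V)^{(k-B)^+}$ for $k\le P$. The convex combination

$$\tilde v=\varepsilon\hat v+\sum_{\sigma=B}^{P-1}\big(\lambda(\sigma)-\lambda(\sigma+1)\big)v^{(\sigma)}$$

equals $\varepsilon\hat v+\lambda v$ up to time $P$ and vanishes from then on. It satisfies (3) and the stated bound. For $k<B$, it satisfies (2) by convexity. For $B\le k<P$,

$$\tilde u_i(k)=\lambda(k)u_i(k)-(1-\lambda(k))\,b\,v_i(k+1)/V\in[-b_i,a_i].\qquad∎$$

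**Remark 1.** For $\delta_2=1/2$, the condition $\Delta\le0$ is the headway condition used in Lemma 1 of [1], with drag and lag set to zero. Theorem 3 shows that this condition is sharp: for identical vehicles and any smaller $\delta_1\ge1$, no fixed horizon works for all platoon sizes. Theorem 1 shows that the threshold can also be met by increasing $\delta_2$, which does not change the spacing required at equal speeds.

**Remark 2.** Consider identical vehicles with a speed range of 30 m/s, a braking limit of 5 m/s² and $\tau=0.5$ s. The condition of [1] asks for a headway of 5.5 s. A headway of 1 s with $\delta_2=1/2$ gives $\Delta=9$, and the required horizon is asymptotic to $6\sqrt n$ steps. The same headway with $\delta_2=9.5$ gives $\Delta=0$, and 13 steps suffice for every $n$.

## 4. Conclusion

For the nominal platoon MPC without a terminal constraint, and with an exact or worst-case leader forecast, sequential feasibility is governed by the integer $\Delta$. A fixed horizon suffices when $\Delta\le0$. When $\Delta\ge1$, a horizon of $(1+o(1))\sqrt{2\delta_1\Delta n}$ suffices, and it is asymptotically necessary for identical vehicles. These results concern feasibility in the worst case over initial states. They do not address closed-loop stability, drag or actuator lag.

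## References

[1] H. Zhang and L. Du. Feasibility analysis and proof of model predictive control. arXiv:2206.11439, 2022.

[2] D. Q. Mayne, J. B. Rawlings, C. V. Rao and P. O. M. Scokaert. Constrained model predictive control: stability and optimality. *Automatica* 36, 789–814, 2000.

[3] A. Boccia, L. Grüne and K. Worthmann. Stability and feasibility of state constrained MPC without stabilizing terminal constraints. *Systems & Control Letters* 72, 14–21, 2014.

[4] M. Perez, I. Sanchez, F. Fele and D. Limon. On the recursive feasibility and stability of MPC without terminal constraints. arXiv:2611.23017, 2026.

[5] J. Löfberg. Oops! I cannot do it again: testing for recursive feasibility in MPC. *Automatica* 48, 550–555, 2012.

[6] E. C. Kerrigan and J. M. Maciejowski. Invariant sets for constrained nonlinear discrete-time systems with application to feasibility in model predictive control. *Proc. 39th IEEE Conference on Decision and Control*, 2000.

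[7] S. Gong, J. Shen and L. Du. Constrained optimization and distributed computation based car following control of a connected and autonomous vehicle platoon. *Transportation Research Part B* 94, 314–334, 2016.

[8] J. Shen, E. K. H. Kammara and L. Du. Fully distributed optimization based CAV platooning control under linear vehicle dynamics. arXiv:2103.11081, 2021.

[9] S. W. Smith, Y. Kim, J. Guanetti, A. A. Kurzhanskiy, M. Arcak and F. Borrelli. Balancing safety and traffic throughput in cooperative vehicle platooning. arXiv:1904.08557, 2019.

[10] H. Shi, T. Gao, L. Gao, M. Kuang and J. Zhu. Minimum-displacement safe admission to open formations under fixed deadlines. arXiv:2612.48141.

[11] F. Zhou, X. Li and J. Ma. Parsimonious shooting heuristic for trajectory control of connected automated traffic, part I: theoretical analysis with generalized time geography. arXiv:1511.04810, 2015.
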